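# Solving the 2-facility location problem in the plane with block norms in O(M log R + R) expected time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the planar median problem with two interacting new facilities, $M$ demand points per facility and nonnegative weights. Distances are measured by a block norm whose $R$ extreme points are given in cyclic order. Maier (2015) computes the optimal solution set in $\mathcal O(M^3R^2(\log M+R\log R))$ time, and fixed-dimensional linear programming techniques find an optimum in $\mathcal O(MR)$ time. We give a randomized real RAM algorithm that always returns the whole optimal solution set and needs $\mathcal O(M\log R+R)$ expected time. The bound holds for every fixed number of new facilities and every common polyhedral gauge. For every block norm we also prove a lower bound of $\Omega(M\log R)$ for always-correct randomized algebraic computation trees, even if only one optimal solution is required.

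**Keywords:** multifacility location, block norm, polyhedral gauge, randomized algorithm, lower bound

## 1 Introduction

In the 2-facility location problem, two new facilities are placed in the plane so as to minimize the weighted sum of their distances to given demand points and to each other. It is the case of two time-steps in the trajectory model of Maier and Hamacher (2015). Under a block norm, the size of an instance is governed by the number $M$ of demand points per facility and the number $R$ of extreme points of the unit ball. The second parameter becomes large when a block norm is used as a close approximation of another distance.

Ward and Wendell (1985) formulate block norm location problems as linear programs. Finite dominating sets are given by Maier and Hamacher (2015) for two facilities, and by Maier et al. (2018) for facilities interacting along a tree. Starting from the optimality conditions of Lefebvre et al. (1990), Maier (2015, Theorem 4.15) computes all optimal solutions for two facilities in $\mathcal O(M^3R^2(\log M+R\log R))$ time.

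The best earlier bound we know of comes from linear programming. The dual problem is a multiple-choice linear program with $\mathcal O(MR)$ variables and a fixed number of coupling constraints. Zemel's (1984) extension of the method of Megiddo (1984) therefore finds an optimum in $\mathcal O(MR)$ time, which is linear in the number of construction lines.

We show that most construction lines need never be inspected. Our main result, Theorem 4.5, is a Las Vegas algorithm that finds the optimal solution set and an optimal flow in $\mathcal O(M\log R+R)$ expected time. It allows any fixed number of facilities and a common polyhedral gauge, symmetric or not. For $R=M$ the three bounds are of order $M^6\log M$, $M^2$ and $M\log M$. The term $R$ is the time needed to read the unit ball. By Theorem 4.6, the term $M\log R$ is necessary for every block norm in the algebraic computation tree model. In that model the algorithm is thus optimal for block norms whenever $R\le M$.

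The algorithm performs $\mathcal O(\log R)$ iterations and spends constant average time per demand point in each. This is too little even to evaluate the objective function. Instead we minimize a coarsened objective, and show that its minimizer yields a random wedge which contains an optimal location with constant probability.

Several tools are borrowed: multidimensional prune-and-search (Megiddo, 1984; Zemel, 1984), random sampling and iterative reweighting (Clarkson, 1987, 1995), sensitivity weights (Clarkson, 2005; Langberg and Schulman, 2010), and the shortening of search paths in self-adjusting trees (Sleator and Tarjan, 1985). Our contributions are the wedge property, a potential function that couples the reweighting with the search trees, and the lower bound construction.

Section 2 defines the problem. Section 3 studies coarsened objectives. Section 4 contains the algorithm, its analysis and the lower bound, and the last section lists open questions.

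## 2 Problem definition

**Definition 2.1.** Let $B\subset\mathbb R^2$ be a convex polygon with $0$ in its interior and extreme points $b_0,\dots,b_{R-1}$ in counterclockwise order, indexed modulo $R$. Its *polyhedral gauge* is $\gamma(y)=\min\{\mu\ge0\mid y\in\mu B\}$. If $B=-B$, then $\gamma$ is a *block norm*.

Let $K_r=\operatorname{cone}(b_r,b_{r+1})$, and define $b_r^\circ$ by $\langle b_r^\circ,b_r\rangle=\langle b_r^\circ,b_{r+1}\rangle=1$. Then $\gamma(y)=\max_r\langle b_r^\circ,y\rangle$, and index $r$ attains the maximum exactly on $K_r$. The $b_r^\circ$ are the extreme points of the polar set $B^\circ$.

Given demand points $d_{tm}\in\mathbb R^2$ and weights $w_{tm},v_{tu}\ge0$, we consider

$$\min_{X=(x_1,\dots,x_T)\in\mathbb R^{2T}}F(X):=\sum_{t=1}^T\sum_{m=1}^M w_{tm}\gamma(x_t-d_{tm})+\sum_{t\ne u}v_{tu}\gamma(x_t-x_u).\tag{1}$$

The optimal solution set is denoted by $\mathcal X^*$. Maier (2015) treats $T=2$ with a block norm. Throughout, $T$ is fixed and all constants may depend on it. We put
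$$D=2T,\qquad h=\lceil\log_2R\rceil,$$
and $\tilde{\mathcal O}$ hides factors polynomial in $h$. No general position is assumed.

The summands of (1) with positive weight are the *terms* $f_i$. They are either *demand terms* or *interaction terms*. The facility of a demand term is $t(i)$, and we regard such a term as a function of $X$ or of $x_{t(i)}$ as convenient. Replacing $\gamma$ by $\langle b_r^\circ,\cdot\rangle$ in a term gives one of its affine *pieces*. A piece is *tight* at a point if it equals the function there.

We work on the real RAM with the operations $+,-,\times,/$, comparisons and fair coins. After $\mathcal O(k)$ preparation, an index can be drawn in proportion to $k$ given weights in $\mathcal O(\log k)$ expected time, by descending a balanced tree of partial sums.

**Preprocessing.** Join two facilities if they share an interaction term. A connected component without demand terms is placed optimally exactly when its facilities coincide, so we remove such components.

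Let $w_{\min}$ be the least positive weight in (1). Following a chain of terms from $x_t$ to a demand point shows that every optimal solution satisfies
$$\|x_t\|_\infty\le\max_{u,m}\|d_{um}\|_\infty+\frac{F(0)}{w_{\min}}\max_r\|b_r\|_\infty .$$
Hence we can compute an open square $Q$ with $\mathcal X^*\subset Q^T$, and a $D$-simplex $\Delta_0\supset Q^T$.

We also fix at most four *base directions* such that consecutive ones enclose an angle less than $\pi$. They are $b_0$, the last $b_r$ at an angle less than $\pi$ from $b_0$, the first at an angle greater than $\pi$, and the one opposite to $b_0$ if it exists. The preprocessing takes $\mathcal O(M\log R+R)$ time.

We use the following two known results.

**Theorem 2.2** (Matoušek (1991); see also Chazelle (1993)). *Let $k$ be fixed. Given $n$ positively weighted hyperplanes and a $k$-simplex in $\mathbb R^k$, one can subdivide the simplex in deterministic $\mathcal O(n)$ time into $\mathcal O(1)$ simplices such that the hyperplanes meeting the interior of any one of them have at most half of the total weight.*

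**Theorem 2.3** (Vapnik and Chervonenkis (1971)). *For every $k$ and all $\varepsilon,\delta>0$ there is an $N$ with the following property. For any distribution on a finite set and any family of subsets of VC-dimension at most $k$, with probability at least $1-\delta$ the relative frequency of every member of the family in $N$ independent draws is within $\varepsilon$ of its probability.*

## 3 Geometric properties of coarsened objectives

### Certificates

A *decision tree* for a convex function $g$ is a binary tree with an affine test function $\varphi$ at each inner node. The two children correspond to $\varphi\ge0$ and $\varphi\le0$. The *region* of a node is the set of points satisfying the inequalities on the path to it. Each leaf carries a *piece* of $g$, that is, an affine minorant which equals $g$ on the region of the leaf.

Suppose a convex function on the plane is affine on each of $k$ pointed cones around a common apex, listed in cyclic order. Testing the line through one ray and then searching among the rays by bisection gives a decision tree of height $\mathcal O(\log k)$. After $\mathcal O(k)$ preparation, each step in this tree takes constant time. All terms of (1) can share one such preparation.

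**Definition 3.1.** A *certificate* for convex functions $g_1,\dots,g_n$ on $\mathbb R^D$ consists of a point $Z\in\Delta_0$, at most $D+1$ numbers $\lambda_j>0$ with sum $1$, and pieces $\ell_{ij}$ of $g_i$ that are tight at $Z$, such that

$$\sum_{i,j}\lambda_j\langle\nabla\ell_{ij},X-Z\rangle\ge0\qquad\text{for all }X\in\Delta_0.\tag{2}$$

The first lemma adapts the prune-and-search method to decision trees.

**Lemma 3.2.** *If each $g_i$ has a decision tree of height at most $h_i$, where $h_i\ge1$, then a certificate can be computed in deterministic time $\mathcal O(\sum_i h_i^{D+1})$.*

*Proof.* A *cut* consists of a point $Y\in\Delta_0$ and, for each $i$, a piece of $g_i$ tight at $Y$. If $\ell$ is the sum of these pieces, the cut *covers* the points $X$ with $\ell(X)\ge\ell(Y)$. The points it does not cover form a convex set. By Helly's theorem, any $\mathcal O(1)$ cuts covering a simplex can be reduced in constant time to at most $D+1$ cuts that still cover it.

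We describe a recursive procedure that covers a $k$-simplex $\Delta\subseteq\Delta_0$ by at most $D+1$ cuts. For each $i$ it receives a node whose region contains $\Delta$. The index $i$ is *active* if this node is not a leaf, and $h_i$ then bounds the remaining height. The pieces of the inactive indices are passed on as their sum and a pointer to a shared list, so they cause no further work.

If $k=0$, we first descend to a leaf in every tree. If no index is active, we return the cut at a vertex of $\Delta$ that minimizes the sum of the pieces.

Otherwise, give the current test of each active index the weight $h_i^k$. Apply Theorem 2.2 in the affine hull of $\Delta$, ignoring tests that are constant there. Cover all facets of the resulting simplices recursively. The part of $\Delta$ that is still uncovered is convex and avoids these facets. If it is nonempty, it therefore lies in a single simplex $\Delta'$ of the subdivision, which is found in constant time. Move down one level in every tree whose test does not take both signs on $\Delta'$, and cover $\Delta'$ recursively. Finally, reduce the collected cuts to at most $D+1$.

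We claim that the time is $\mathcal O(1+\sum h_i^{k+1})$, summed over the active indices. This is clear for $k=0$. For $k\ge1$, induction on $k$ bounds the work outside the call for $\Delta'$ by $\mathcal O(\sum h_i^k)$. The indices that move down have at least half of the weight, and $h_i^{k+1}-(h_i-1)^{k+1}\ge h_i^k$. So $\sum h_i^{k+1}$ drops by at least $\frac12\sum h_i^k$, and the claim follows.

Now let cuts with points $Y_j$, pieces $\ell_{ij}$ and sums $\ell_j$ cover $\Delta_0$. Put $g=\sum_i g_i$, and let $Z$ be the $Y_j$ with the least value $g(Y_j)=\ell_j(Y_j)$. Then $\max_j\ell_j\ge g(Z)$ on $\Delta_0$. By the minimax theorem, some convex combination satisfies $\sum_j\lambda_j\ell_j\ge g(Z)$ on $\Delta_0$, and a linear program of constant size finds it. Discard the $j$ with $\lambda_j=0$. Since $\ell_{ij}(Z)\le g_i(Z)$, all remaining pieces are tight at $Z$, and (2) follows. □

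**Lemma 3.3.** *From a certificate for the terms $f_i$ of (1), one can compute in $\mathcal O(M+R)$ time an optimal flow and a representation*

$$\mathcal X^*=\{X\mid x_t\in G_t\text{ for all }t,\ \ x_t-x_u\in C_{tu}\text{ whenever }v_{tu}>0\}.\tag{3}$$

*Here the $G_t$ are explicit convex polygons, possibly degenerate or unbounded, and each $C_{tu}$ is a cone $K_r$ or a face of one.*

*Proof.* The affine function $\ell=\sum_{i,j}\lambda_j\ell_{ij}$ is a minorant of $F$. For $X^*\in\mathcal X^*$, (2) gives
$$F(X^*)\ge\ell(X^*)\ge\ell(Z)=F(Z)\ge F(X^*).$$
So $Z$ is optimal, and $\ell$ attains its minimum over $\Delta_0$ at the interior point $X^*$. Hence $\ell$ is constant, and $X$ is optimal if and only if every $\ell_{ij}$ is tight at $X$.

If $\ell_{ij}$ has index $r=r(i,j)$, tightness means $x_t\in d_{tm}+K_r$ or $x_t-x_u\in K_r$. This gives (3), with each $G_t$ an intersection of $\mathcal O(M)$ half-planes bounded by lines parallel to the $b_r$. Keep only the most restrictive half-plane for each $r$ and each side. What remains are two lists of length at most $R$, sorted by direction, and their intersection is computed in $\mathcal O(R)$ time.

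The vectors $p_i=\sum_j\lambda_jb^\circ_{r(i,j)}\in B^\circ$ are an optimal flow in the sense of Lefebvre et al. (1990). Tightness gives the cone conditions, and $\nabla\ell=0$ gives the conservation constraints. □

Applying both lemmas directly to (1) gives a first bound.

**Corollary 3.4.** *For fixed $T$, the set $\mathcal X^*$ can be computed in deterministic time $\mathcal O(M\log^{2T+1}R+R)$.*

### Coarsened terms

To remove the extra logarithms, we apply Lemma 3.2 to functions with few pieces.

**Definition 3.5.** Let $f(x)=w\gamma(x-d)$ be a demand term. A *wedge* of $f$ is a set $L=d+(K_a\cup K_{a+1}\cup\dots\cup K_c)$ with opening angle less than $\pi$. It is *elementary* if $a=c$. The *punctured wedge* is $\dot L=L\setminus\{d\}$.

Let $\ell_L$ and $\ell'_L$ be the pieces of $f$ with indices $a$ and $c$. Let $\bar\ell_L$ be the affine function that agrees with $f$ on both boundary rays of $L$.

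A *coarsening* is a set $\mathcal L$ of wedges such that every elementary wedge lies in exactly one of them. The *coarsened term* is
$$f^{\mathcal L}=\tfrac12\max_{L\in\mathcal L}\bar\ell_L+\tfrac12\max_{L\in\mathcal L}\max\{\ell_L,\ell'_L\}.$$

Thus $f^{\mathcal L}$ is convex. It is the average of an upper and a lower approximation of $f$.

**Lemma 3.6.** *On each $L\in\mathcal L$ we have $f^{\mathcal L}=\frac12(\bar\ell_L+\max\{\ell_L,\ell'_L\})$. If a piece $\frac12(\bar\ell_L+\ell)$ with $\ell\in\{\ell_L,\ell'_L\}$ is tight at $z$, then $z\in L$ and $\ell(z)=\max\{\ell_L(z),\ell'_L(z)\}$.*

*Proof.* The first maximum in the definition equals $w\bar\gamma(x-d)$, where $\bar\gamma$ is the gauge of the polygon whose vertices are the $b_r$ spanning the boundary rays. So $\bar\ell_L$ attains it exactly on $L$.

For the second maximum, let $x\in L$. Let $\ell''$ be a piece of $f$ whose elementary wedge is not contained in $L$, and take an interior point $y''$ of that wedge. The segment from $y''$ to $x$ enters $L$ at a point $y\ne y''$ where some $\ell\in\{\ell_L,\ell'_L\}$ equals $f$. The function $\ell-\ell''$ is nonpositive at $y''$ and nonnegative at $y$, hence nonnegative at $x$. So the second maximum equals $\max\{\ell_L,\ell'_L\}$ on $L$.

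Finally, a piece is tight only if both of its summands attain their maxima. □

In particular, $f^{\mathcal L}$ is affine on each of at most $2|\mathcal L|$ pointed cones, and it equals $f$ on the elementary wedges in $\mathcal L$.

The next lemma is the reason for taking the average. The same quantity that bounds the error of a coarse slope becomes a guaranteed gain outside the wedge.

**Lemma 3.7.** *Let $L$ be a non-elementary wedge of $f$, let $\{\ell,\ell'\}=\{\ell_L,\ell'_L\}$, and let $z\in L$ satisfy $\ell(z)\ge\ell'(z)$. Put $e=\bar\ell_L-\ell$. For $x\in\mathbb R^2$ and $q\in\partial f(x)$ define*
$$\theta=\big\langle q-\tfrac12\nabla(\bar\ell_L+\ell),\,x-z\big\rangle,\qquad \zeta=\tfrac12\big(|e(z)|+|e(x)|\big).$$
*Then $\theta\ge-\zeta$. If $x\notin L$, then $\theta\ge\zeta$ and $\theta>0$.*

*Proof.* Put $e'=\bar\ell_L-\ell'$. As $L$ is not elementary, $e$ vanishes on one boundary ray and is positive on the other away from $d$. The same holds for $e'$ with the rays exchanged. Hence $L=\{e\ge0,\ e'\ge0\}$ and $0\le e(z)\le e'(z)$.

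With $\delta=e(z)-e(x)$ and $\delta'=e'(z)-e'(x)$ we have

$$\theta=\langle q-\nabla\ell,x-z\rangle+\tfrac12\delta=\langle q-\nabla\ell',x-z\rangle+\delta'-\tfrac12\delta.\tag{4}$$

By convexity $f\le\bar\ell_L$ on $L$. Therefore
$$\langle q,x-z\rangle\ge f(x)-f(z)\ge\ell(x)-\ell(z)-e(z),$$
and (4) gives $\theta\ge\frac12\delta-e(z)\ge-\zeta$.

Now let $x\notin L$, and let $y$ be the last point of $L$ on the segment from $z$ to $x$. Then $x-y$ is a positive multiple of $x-z$. At least one of $e,e'$ vanishes at $y$ and is negative at $x$.

*Case 1: this holds for $e$.* Then $\nabla\ell\in\partial f(y)$. Monotonicity of the subdifferential and (4) give $\theta\ge\frac12\delta=\zeta>0$.

*Case 2: it holds for $e'$ but not for $e$.* Then $\nabla\ell'\in\partial f(y)$, so $\theta\ge\delta'-\frac12\delta$. Also $\delta'>e'(z)\ge e(z)$. If $e(x)\ge0$, it follows that $\theta>e(z)-\frac12\delta=\zeta$.

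If $e(x)<0$, then $e(y)>0=e'(y)$, whereas $e(z)\le e'(z)$. So $e-e'$ increases strictly along the segment, which means $\delta'>\delta$. Thus $\theta>\frac12\delta=\zeta$. □

The following is an elementary version of the known sensitivity bounds for $\ell_1$-regression.

**Lemma 3.8.** *Let $k$ be fixed. Given $a_1,\dots,a_n\in\mathbb R^k$, put $S(u)=\sum_i|\langle a_i,u\rangle|$. In $\mathcal O(n)$ time one can compute $\sigma_i\ge0$ such that $\sum_i\sigma_i\le2^k-1$ and $|\langle a_i,u\rangle|\le\sigma_iS(u)$ for all $i$ and $u$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. If all first coordinates $a_{i1}$ vanish, drop them. Otherwise let
$$c=\sum_i\operatorname{sgn}(a_{i1})a_i,\qquad \xi_i=a_{i1}/c_1,\qquad a'_i=a_i-\xi_ic.$$
Then $\sum_i|\xi_i|=1$ and $|\langle c,u\rangle|\le S(u)$, so $\sum_i|\langle a'_i,u\rangle|\le2S(u)$. The $a'_i$ have first coordinate zero, so induction provides numbers $\sigma'_i$ for them. Take $\sigma_i=|\xi_i|+2\sigma'_i$. □

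Suppose some demand terms of (1) are replaced by coarsened terms, and a certificate for the resulting functions is given. Call a pair $(i,j)$ *uncertain* if term $i$ was coarsened and $\ell_{ij}$ belongs to a non-elementary wedge, denoted by $L_{ij}$. For every other pair, Lemma 3.6 shows that $\ell_{ij}$ is a piece of the original term $f_i$, tight at $Z$. If no pair is uncertain, Lemma 3.3 therefore solves the problem. Otherwise we still learn something about the optimum.

**Theorem 3.9.** *If there are uncertain pairs, one can compute in $\mathcal O(M)$ time a probability distribution on them such that, for every $X^*\in\mathcal X^*$,*
$$\Pr\big[x^*_{t(i)}\in L_{ij}\big]\ge\alpha:=2^{-D-2}.$$

*Proof.* By Lemma 3.6, each uncertain pair satisfies the hypotheses of Lemma 3.7 with $z=z_{t(i)}$. Let $e_{ij}\neq0$ be the corresponding function $e$. Apply Lemma 3.8 to the coefficient vectors in $\mathbb R^{D+1}$ of the affine functions $\lambda_je_{ij}$, and draw a pair with probability proportional to $\sigma_{ij}$.

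Fix $X^*\in\mathcal X^*$, and choose $q_i\in\partial f_i(X^*)$ with $\sum_iq_i=0$. Put $\theta_{ij}=\langle q_i-\nabla\ell_{ij},X^*-Z\rangle$. By (2), $\sum_{i,j}\lambda_j\theta_{ij}\le0$. Pairs that are not uncertain have $\theta_{ij}\ge0$ by monotonicity.

Let $I$ be the set of uncertain pairs with $x^*_{t(i)}\in L_{ij}$, and let $I'$ be the set of the other uncertain pairs. If $I'=\emptyset$, we are done. Otherwise put $\zeta_{ij}=\frac12(|e_{ij}(Z)|+|e_{ij}(X^*)|)$. Lemma 3.7 gives
$$\sum_{I'}\lambda_j\zeta_{ij}\le\sum_{I'}\lambda_j\theta_{ij}\le-\sum_I\lambda_j\theta_{ij}\le\sum_I\lambda_j\zeta_{ij},$$
and the second sum is positive. So $S=\sum_{I\cup I'}\lambda_j\zeta_{ij}$ is positive, and $I$ contributes at least half of it.

Adding the inequalities of Lemma 3.8 at $Z$ and at $X^*$ gives $\lambda_j\zeta_{ij}\le\sigma_{ij}S$. Hence $\sum_I\sigma_{ij}\ge\frac12$, while the sum of all $\sigma_{ij}$ is less than $2^{D+1}$. □

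## 4 A randomized geometric method for the location problem

We maintain, for each facility, a probability distribution on small regions of $Q$. A wedge from Theorem 3.9 is informative if it has small probability under this distribution, and the coarsenings will be chosen to ensure that. Facilities without demand terms need no distribution and are ignored in the corresponding constructions.

### 4.1 A subdivision based on sampled demand points

Fix a facility $t$. Each of its demand terms partitions the plane into *faces*: the demand point, $R$ open rays and $R$ open sectors. The term *crosses* a set if the set is not contained in a single face.

Put
$$\eta=h^{-D-1},\qquad s=c_0h^{D+2},\qquad \rho=\lceil R^{1/10}\rceil,$$
where $c_0$ is a large integer constant. Draw $s$ demand terms of facility $t$ independently and uniformly.

**Definition 4.1.** For $k=1,\dots,10$, retain in each sampled term the rays in the base directions and in the directions $b_r$ with $0\le r<R$ and $\rho^{10-k}\mid r$. They partition the plane into the demand point, open rays and open convex sectors. An *object of level $k$* is a nonempty intersection of $Q$ with one such set for each sampled term. The only object of level $0$ is $Q$.

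Every object is a point, an open segment, or an open convex polygon with at most $2s+4$ sides. Partition each polygon of level 10 into open triangles and open diagonals from its lexicographically least vertex. These sets, together with the points and segments of level 10, are the *tiles*.

The objects form a tree under refinement. Its leaves, at level 11, are the tiles, and they partition $Q$. This tree is never constructed in full.

On passing to the next level, each sampled term splits an object along $\mathcal O(\rho)$ rays. An object thus has $\mathcal O(s^2\rho^2)$ children, and one of level 10 has $\mathcal O(s)$. By processing the sampled terms one after another, the children can be listed in $\tilde{\mathcal O}(\rho^3)$ time.

Descend from $Q$ by repeatedly choosing a child uniformly at random, and let $\nu(Y)$ be the probability of reaching $Y$. As there are only 11 steps,

$$\log_2(1/\nu(\tau))=\mathcal O(h)\qquad\text{for every tile }\tau.\tag{5}$$

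Call the subdivision *good* if every tile is crossed by at most $\eta M$ demand terms of facility $t$.

**Lemma 4.2.** *If $c_0$ is large enough, the subdivision is good with probability at least $1-\frac1{4T}$.*

*Proof.* We use the sampling argument of Clarkson (1987). Each tile is the relative interior of the convex hull of three points, not necessarily distinct. Each of these points is the intersection of two lines that support rays of sampled terms or sides of $Q$. Specify a ray by its position in the sample and its index $r$. Then every tile has one of at most $(sR+4)^6$ descriptions.

Fix a description, and condition on the at most six sampled terms occurring in it. Suppose the described set exists and is crossed by more than $\eta M$ terms. It can be a tile only if none of the remaining sampled terms crosses it, which has probability at most $(1-\eta)^{s-6}$.

The failure probability is therefore at most $(sR+4)^6\exp(6-c_0h)$. Since $R\le2^h$, this is at most $\frac1{4T}$ for a large constant $c_0$. □

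A *score* is a function $\omega:\mathbb R^2\to\mathbb R_{>0}$ obtained from the constant $1$ by a list of updates. An update either doubles $\omega$ on a wedge or halves it on a punctured wedge. Define
$$\omega(Y)=\max_{x\in Y}\omega(x),\qquad W=\sum_{\text{tiles }\tau}\nu(\tau)\omega(\tau),\qquad \mu(\tau)=\frac{\nu(\tau)\omega(\tau)}{W}.$$

**Lemma 4.3.** *If $\omega$ results from $\mathcal O(h)$ updates, a tile can be drawn from $\mu$ in expected time $\tilde{\mathcal O}(R^{9/10})$.*

*Proof.* The updated wedges have $\mathcal O(h)$ bounding lines. Using their arrangement, we can compute $\omega(Y)$ for an object $Y$, and test whether $\omega$ is constant on $Y$, in $\tilde{\mathcal O}(1)$ time.

Start with $\{Q\}$. As long as there is an object of level at most 6 on which $\omega$ is not constant, replace it by its children. Such an object meets one of the bounding lines. A line meets $\mathcal O(s\rho^k)$ objects of level $k$, because each sampled term divides it into $\mathcal O(\rho^k)$ intervals and points. So $\tilde{\mathcal O}(\rho^6)$ objects are replaced, in $\tilde{\mathcal O}(\rho^9)$ time. We obtain a partition of $Q$ in which every member has constant score or has level 7.

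Draw a member $Y$ with probability proportional to $\nu(Y)\omega(Y)$. Descend from $Y$ at random to a tile $\tau$, and accept $\tau$ with probability $\omega(\tau)/\omega(Y)$. Repeat the whole trial until a tile is accepted. A trial returns $\tau$ with probability proportional to $\nu(\tau)\omega(\tau)$, so the result has distribution $\mu$.

If the score is constant on $Y$, the trial accepts. If $Y$ has level 7, each of its tiles is reached with probability at least $1/\tilde{\mathcal O}(\rho^6)$, and one of them has $\omega(\tau)=\omega(Y)$. So the expected number of trials is $\tilde{\mathcal O}(\rho^6)$, and each takes $\tilde{\mathcal O}(\rho^3)$ expected time. □

### 4.2 The Algorithm

Each facility $t$ has its own subdivision and its own $\nu_t,\omega_t,W_t,\mu_t$. Initially $\omega_t\equiv1$.

Each demand term has a *search forest*, consisting of one full binary tree for each wedge between consecutive base directions. The leaves are the elementary wedges in angular order, and a node stands for the union of its leaves. Initially the trees are balanced, so their height is at most $h$. A subtree that has not been visited is stored as an index interval, so the initialization takes $\mathcal O(M)$ time. The forests serve only to choose coarsenings and are separate from the decision trees of Section 3.

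Put $\varepsilon=\alpha/8$ and $\Lambda=16/\varepsilon$. For wedges $L$, consider the sets of tiles
$$\{\tau\mid\tau\subseteq\dot L\}\qquad\text{and}\qquad\{\tau\mid\tau\cap L\ne\emptyset\}.\tag{6}$$
Each condition is a fixed Boolean combination of polynomial inequalities in the vertices of $\tau$ and in the apex and boundary directions of $L$. These sets therefore form a family of bounded VC-dimension (Matoušek, 2002, Chapter 10). Let $N$ be the constant given by Theorem 2.3 for accuracy $\varepsilon$ and failure probability $\varepsilon/(8T)$.

#### Update Step

For each facility $t$, draw $N$ independent *test tiles* from $\mu_t$. An inner node $L$ in the forest of a term of facility $t$ is *heavy* if $\dot L$ contains at least $3\varepsilon N$ of these tiles, counted with multiplicity. Ancestors of heavy nodes are heavy.

Search for the heavy nodes from the roots downwards, and stop as soon as $2N\Lambda M$ of them have been found for one facility. This takes $\mathcal O(M)$ time and leads to one of two steps.

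**Tree step: the limit is reached for facility $t$.** In each term of facility $t$, take a longest path that starts at a root and consists of heavy nodes that were found.

These paths have at least $\Lambda M$ nodes in total. To see this, choose one point in each test tile. Every heavy node contains one of these $N$ points in its punctured wedge, and a point lies in at most two punctured elementary wedges of a term. So the nodes found in one term are covered by $2N$ paths starting at roots.

Shorten the paths from below until they have exactly $\Lambda M$ nodes in total. Choose one of these nodes $L$ uniformly at random, and halve $\omega_t$ on $\dot L$.

Then *rebuild* the paths. Divide each path from the top into triples of consecutive nodes, leaving at most two nodes over. Each triple has four subtrees attached to it. Replace the triple by a complete binary tree with three inner nodes, carrying the same four subtrees in the same order.

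A leaf lying below all three nodes of a triple moves up by one level. A leaf lying below only part of a triple moves down by at most one level, and this happens for at most one triple. Hence

$$\text{the depth of a leaf with $k$ ancestors on the path increases by at most }1-\lfloor k/3\rfloor.\tag{7}$$

**Model step: the limit is not reached.** For each demand term $i$, the topmost nodes that are not heavy form a coarsening $\mathcal L_i$. We have $\sum_i|\mathcal L_i|=\mathcal O(M)$.

Call term $i$ *critical* if some $L\in\mathcal L_i$ meets a test tile of facility $t(i)$ that is not contained in $\dot L$. Keep the critical terms and the interaction terms unchanged, and replace every other $f_i$ by $f_i^{\mathcal L_i}$. Compute a certificate by Lemma 3.2.

If no pair is uncertain, stop and apply Lemma 3.3. Otherwise draw a wedge $L_{ij}$ by Theorem 3.9, and double $\omega_{t(i)}$ on it.

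> **Algorithm 4.1** (one run)
>
> 1. Sample the demand terms defining the subdivisions. Initialize the scores and the forests.
> 2. Repeat at most $k_0$ times, with $k_0$ from Lemma 4.4:
>    - Draw the test tiles and search for heavy nodes.
>    - If the limit is reached, perform a tree step.
>    - Otherwise perform a model step, and return $\mathcal X^*$ if no pair is uncertain.
> 3. Report failure.

#### Correctness

By Lemma 3.3, any returned set is the optimal solution set, whatever the random choices were. It remains to bound the probability of failure.

**Lemma 4.4.** *There is a $k_0=\mathcal O(h)$ such that, for every choice of the subdivisions, Algorithm 4.1 reports failure with probability at most $1/4$.*

*Proof.* Fix $X^*\in\mathcal X^*$, and let $\tau^*_t$ be the tile containing $x^*_t$. In the forest of term $i$, *mark* the leaves $L$ with $x^*_{t(i)}\in\dot L$. There are at most two of them. Let $\Phi$ be the sum of the depths of all marked leaves, and put
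$$\Psi=\sum_t\log_2\frac{W_t}{\nu_t(\tau_t^*)\,\omega_t(x_t^*)}+\frac{3\Phi}{\Lambda M}.$$
Since $W_t\ge\nu_t(\tau^*_t)\omega_t(x^*_t)$, we have $\Psi\ge0$. Initially $W_t=1$ and $\Phi\le2TMh$, so (5) gives $\Psi\le c_1h$ for a constant $c_1$. Once the algorithm has returned, we set $\Psi=-1$.

Consider one iteration, conditioned on the past. Call the test tiles *accurate* if, for every facility, they estimate the probabilities of all sets (6) within $\varepsilon$. They are accurate with probability at least $1-\varepsilon/8$. We claim that, given the test tiles, the expected change of $\Psi$ is at most $-\varepsilon/2$ if they are accurate, and at most $1$ in any case.

*Tree step for facility $t$.* Let $k_i$ be the number of nodes on the path of term $i$ whose punctured wedge contains $x^*_t$, and let $k=\sum_ik_i$. The score $\omega_t(x^*_t)$ is halved with probability $k/(\Lambda M)$.

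The $k_i$ nodes form an initial part of the path. If $k_i>0$, the last of them lies above a marked leaf. By (7), term $i$ increases $\Phi$ by at most $2-\lfloor k_i/3\rfloor\le(8-k_i)/3$. Apart from the change of $\log_2W_t$, the expected change of $\Psi$ is thus at most
$$\frac{k}{\Lambda M}+\frac{8M-k}{\Lambda M}=\frac\varepsilon2 .$$
The sum $W_t$ does not increase. If the test tiles are accurate, the tiles contained in the chosen punctured wedge have $\mu_t$-probability at least $2\varepsilon$, and their scores are halved. Then $\log_2W_t$ changes by at most $\log_2(1-\varepsilon)\le-\varepsilon$. This proves the claim for a tree step.

*Model step.* If the algorithm returns, $\Psi$ drops by at least $1$. Otherwise some $\omega_t$ is doubled on a wedge $L$. By Theorem 3.9, the expected increase of $\sum_t\log_2\omega_t(x^*_t)$ is at least $\alpha=8\varepsilon$.

The score of a tile at most doubles, and it changes only if the tile meets $L$. In particular $\log_2W_t$ increases by at most $1$. The wedge $L$ is an inner node that is not heavy, and its term is not critical. So $L$ meets fewer than $3\varepsilon N$ test tiles. If the test tiles are accurate, the tiles meeting $L$ have probability at most $4\varepsilon$. Then $\log_2W_t$ increases by at most $\log_2(1+4\varepsilon)\le6\varepsilon$. As $\Phi$ is unchanged, the claim follows.

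In every iteration that is executed, the expected change of $\Psi$ is therefore at most
$$-\Big(1-\frac\varepsilon8\Big)\frac\varepsilon2+\frac\varepsilon8\le-\frac\varepsilon4 .$$
Let $P$ be the probability of failure. Each of the $k_0$ iterations is executed with probability at least $P$, and $\Psi\ge-1$ throughout. Hence $-1\le c_1h-\varepsilon k_0P/4$. The choice $k_0=\lceil16(c_1h+1)/\varepsilon\rceil$ gives $P\le1/4$. □

#### Complexity

Assume that all subdivisions are good.

**Drawing the test tiles.** Each score results from at most $k_0$ updates. By Lemma 4.3, the draws take $\tilde{\mathcal O}(R^{9/10})$ expected time per iteration.

**Work in the forests.** Finding heavy nodes, rebuilding paths, forming coarsened terms and identifying critical terms take constant time per visited node. The total is $\mathcal O(M)$ per iteration.

**Computing the certificate.** A wedge is a union of faces. So a critical term either crosses a test tile, or its demand point is itself a test tile. There are at most $TN\eta M$ terms of the first kind. Terms of the second kind with the same facility and the same test tile differ only in their weight. We merge them for the call of Lemma 3.2, and split the returned pieces in proportion to the weights afterwards.

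This leaves $\mathcal O(\eta M+1)$ unchanged terms, with decision trees of height $\mathcal O(h)$. By Lemma 3.2, the time is
$$\mathcal O\Big((\eta M+1)h^{D+1}+\sum_i\log^{D+1}(2|\mathcal L_i|)\Big)=\mathcal O(M+h^{D+1}).$$

Together these bounds give the main result.

**Theorem 4.5.** *Let $T$ be fixed. Consider problem (1) with nonnegative weights and a polyhedral gauge whose $R$ extreme points are given in cyclic order. There is a randomized real RAM algorithm that always returns an optimal solution, an optimal flow and the set $\mathcal X^*$ in the form (3). Its expected running time on every input is*
$$\mathcal O(M\log R+R).$$
*In particular, this holds for the 2-facility location problem with block norms.*

*Proof.* By Lemma 4.2, all subdivisions are good with probability at least $3/4$. In that case the iterations of one run take expected time
$$k_0\cdot\big(\mathcal O(M+h^{D+1})+\tilde{\mathcal O}(R^{9/10})\big)=\mathcal O(M\log R+R).$$
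The preprocessing, the initialization and Lemma 3.3 stay within the same bound.

Abort a run when it exceeds four times the resulting bound on its expected time. By Markov's inequality and Lemma 4.4, a run then returns $\mathcal X^*$ with probability at least $\frac34(1-\frac14-\frac14)=\frac38$. Repeat independent runs until one returns. The expected number of runs is at most $8/3$. □

### 4.3 A lower bound

Fix $M$ and $B$. An algorithm in our model unfolds into a *randomized algebraic computation tree* (compare Ben-Or, 1983). Each inner node performs one arithmetic operation on inputs, constants and earlier values, or branches on the sign of a value, or tosses a coin. A leaf designates computed values as the output.

**Theorem 4.6.** *Let $\gamma$ be any block norm with $R$ extreme points, and let $M\ge3$. Every randomized algebraic computation tree that always returns one optimal solution of (1) for $T=2$ needs $\Omega(M\log R)$ expected steps on some input. The implied constant is absolute.*

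*Proof.* We construct many hyperplanes in the input space across which the optimum jumps, and then count degrees.

Put $b=b_0$, $v_{12}=1$, $v_{21}=0$ and $w_{2m}=0$ for all $m$. Write $w_m=w_{1m}$ and $d_m=d_{1m}$, and fix $d_1=b$ and $d_2=-b$. The variable inputs are $w_1,\dots,w_M>0$ and $d_3,\dots,d_M$. The optimal solutions are the pairs $(x,x)$ for which $x$ minimizes $g(x)=\sum_mw_m\gamma(x-d_m)$.

The function $\phi(x)=\gamma(x-b)+\gamma(x+b)-2$ is nonnegative. Since $b$ is an extreme point of $B$, it vanishes exactly on the segment $E=[-b,b]$. As $\phi$ is convex and polyhedral, there is a $\kappa>0$ with $\phi(x)\ge\kappa\min_{y\in E}\gamma(x-y)$ (Hoffman, 1952). Fix $w_0>\max\{M,2M/\kappa\}$, and suppose that

$$|w_1-w_0|+|w_2-w_0|+\sum_{m\ge3}w_m<2M.\tag{8}$$

Then $g-w_0\phi$ is $2M$-Lipschitz with respect to $\gamma$, so all minimizers of $g$ lie in $E$.

For $\mathbf r=(r_3,\dots,r_M)$, let $U_{\mathbf r}$ be the open set of inputs that satisfy (8) and $E\subset d_m+\operatorname{int}K_{r_m}$ for all $m\ge3$. For these inputs, $g$ is affine on $E$, with slope
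$$A_{\mathbf r}=w_2-w_1+\sum_{m\ge3}\langle b^\circ_{r_m},b\rangle\,w_m$$
in direction $b$. The unique minimizer is $-b$ if $A_{\mathbf r}>0$, and it is $b$ if $A_{\mathbf r}<0$.

The hyperplane $A_{\mathbf r}=0$ meets $U_{\mathbf r}$. Indeed, for $m\ge3$ let $w_m=1$, and let $-d_m$ be a large multiple of an interior point of $K_{r_m}$. Put $w_2=w_0$ and solve $A_{\mathbf r}=0$ for $w_1$. Then $|w_1-w_0|\le M-2$, so $w_1>0$ and (8) holds.

A linear function takes each value on at most two vertices of $B^\circ$, and the coefficient of $w_2$ in $A_{\mathbf r}$ is $1$. So there are at least $(R/2)^{M-2}$ pairwise non-proportional forms $A_{\mathbf r}$.

Suppose the expected number of steps is at most $H$ on every input. There are $2^{\mathcal O(H)}$ nodes of depth at most $H$. Each value occurring at such a node is a quotient of polynomials of degree $2^{\mathcal O(H)}$ in the variable inputs. Let $\Pi$ be the product of all nonzero numerators and denominators of these values. Then $\Pi\ne0$ and $\deg\Pi\le2^{\mathcal O(H)}$.

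Assume that $\Pi$ is nonzero at some input in $U_{\mathbf r}\cap\{A_{\mathbf r}=0\}$. On this input, some sequence of coin tosses reaches a leaf within $H$ steps. With the same tosses, all nearby inputs reach the same leaf, and the output there depends continuously on them. This is impossible, since the output must be $b$ on one side of the hyperplane and $-b$ on the other.

So $\Pi$ vanishes on a nonempty relatively open part of each hyperplane $A_{\mathbf r}=0$, and every $A_{\mathbf r}$ divides $\Pi$. Hence $2^{\mathcal O(H)}\ge(R/2)^{M-2}$. As $R\ge4$, this gives $H=\Omega(M\log R)$. □

## 5 Conclusion and Future Research

The optimal solution set of the planar 2-facility median problem with a block norm can be computed in $\mathcal O(M\log R+R)$ expected time. This is the order of time needed to read the unit ball and evaluate the objective function once by binary search. In the algebraic computation tree model, the term $M\log R$ cannot be improved for any block norm. The upper bound also covers polyhedral gauges and the trajectory problem with any fixed number of time-steps.

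The constants in the analysis are large and grow quickly with $T$, and the algorithm has not been implemented. Our deterministic bound for two facilities is only $\mathcal O(M\log^5R+R)$, and we leave open whether Theorem 4.5 can be derandomized. It would also be interesting to obtain a comparable bound when each demand point has its own gauge.
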